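# Stall Duration in Erasure-coded Video Streaming: Sharper Bounds and an Exponent-Optimal Service Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al-Abbasi and Aggarwal bounded the mean stall duration of video streamed from erasure-coded storage, assuming Poisson requests, shifted exponential chunk times and first-in-first-out (FIFO) servers. They left open what can be gained by serving segments out of order. This paper proves one bound that covers both FIFO and deadline order. For FIFO it is strictly smaller than the earlier bound for all parameters. For deadline order, a server with load $\rho<1$ that can sustain $K\ge1$ streams contributes at most an explicit prefactor times $e^{-K(\rho^*-1)}$, where $\rho^*>1$ solves $\rho^*e^{-\rho^*}=\rho e^{-\rho}$. This holds for every mix of video lengths, provided the start-up delay exceeds an explicit threshold. When request rates and server speeds grow in proportion, we find the exact exponents of the mean stall duration and of its tail probability. For the given probabilistic choice of servers, no service order has a larger exponent than deadline order. Suppose also that all videos have $L$ segments and a common code, are stored on all servers, and meet the start-up condition. Then, at fixed load, deadline order with striping comes within $O(1/L)$ of the best exponent of any causal policy, whereas the entire exponent of the earlier scheme is $O(1/L)$.

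## I. Introduction

Erasure codes let a storage system protect video with less space than replication needs. A viewer of coded video must collect chunks from several servers, and playback stops whenever one of them is late. Two natural measures of quality of experience (QoE) are therefore the mean stall duration and the probability that the stall duration exceeds a given value.

Al-Abbasi and Aggarwal [1] bounded both measures when the servers are chosen at random and each server sends whole videos in FIFO order. Their main theorem states that the stall duration $\Gamma^{(i)}$ of video $i$ satisfies

$$
\mathbb E[\Gamma^{(i)}]\le \frac1t\ln\sum_{j}\pi_{ij}\,(1+H_{ij}). \tag{1}
$$

Here $\pi_{ij}$ is the probability of using server $j$, the parameter $t$ ranges over a bounded interval, and $H_{ij}$ is recalled in Section V. They also offer (1) as an upper bound for the optimal strategy.

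This bound has two limitations. First, the $\pi_{ij}$ sum to the code dimension $k_i$, so (1) stays above $(\ln k_i)/t$ however long the start-up delay is. Second, FIFO makes the first segment of a new request wait behind segments that will not be played for minutes. Better analysis cannot remove the second limitation, and [1] lists out-of-order service as an open problem.

This paper addresses both. We bound the download time of a chunk by the more urgent work that arrives in a window of time, using a separate Chernoff parameter for each window. The main step is an inequality showing that, under deadline order, one choice of these parameters works for every distribution of video lengths. The contributions are as follows.

- Theorem 1 bounds the mean stall duration under either service order. In the exact setting of [1], it is strictly smaller than (1) and decays exponentially in the start-up delay (Corollary 1).
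- For deadline order and a start-up delay above an explicit threshold, Theorems 2 and 3 give closed-form bounds with exponent $K(\rho^*-1)\ge K(1-\rho)$. Striping the segments evenly over all $n$ servers of an $(n,k)$ code multiplies $K$ by $n/k$, at the price of a higher threshold.
- Theorem 4 gives the exact exponents of both orders as request rates and server speeds grow in proportion. Given the random choice of servers, deadline order has the best exponent among all service orders.
- Theorem 5 is a converse for all causal policies, including adaptive and redundant ones, when the videos have equal length. With a common code stored on every server, and under the start-up condition, it meets our bound in the limit of long videos (Corollary 3).

Section II reviews earlier work and Section III gives the model. Section IV studies download and play times, and Sections V and VI bound the two QoE measures. Section VII treats optimality, Section VIII evaluates an example, and Section IX concludes. The longer proofs are in the appendices.

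## II. Related Work

*Stalls and Latency in Erasure-coded Storage:* Probabilistic scheduling was introduced for file download in [2] and applied to streaming in [1]; see also the monograph [3]. The streaming analysis was extended to parallel streams and several video qualities in [4], where the bound again has the form (1), and to content delivery networks in [5], [6]. For FIFO fork-join queues, sharper tools include martingale bounds [7] and comparison with independent queues [8]. All these analyses keep FIFO queues. We know of no earlier bound for the system of [1] under deadline order, and of no converse over policies.

*Deadline Scheduling:* The busy-interval argument for non-preemptive earliest-deadline-first service is classical [9]. Chernoff bounds over a grid of windows are used for this discipline in [10]. Exponents of inf–sup form are standard in many-sources asymptotics [11], [12]. Lemma 2 and Theorem 4 adapt these ideas to requests that bring a whole sequence of deadlines. To our knowledge, the length-free exponent of Lemma 3 and its optimality in Corollary 3 are new.

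*Prefetching of Stored Video:* Serving the client with the least buffered video was proposed in [13]. Jobs with progressive deadlines are studied in [14], in a model where late content is lost and does not stall playback. Starvation bounds and feedback-free policies for splitting a single video over several links appear in [15].

## III. System Model

The storage and traffic model is that of [1]. There are $m$ servers and $r$ videos. Video $i$ has $L_i$ segments of $\tau$ seconds each. Every segment is encoded by an $(n_i,k_i)$ MDS code, with one chunk on each server of a set $\mathcal S_i$, and any $k_i$ of its chunks recover it. Requests for video $i$ form independent Poisson processes of rate $\lambda_i>0$. We write $\bar\lambda=\sum_i\lambda_i$ and $L_{\max}=\max_iL_i$. The start-up delay is $d_s>0$, and clients can buffer any amount of video.

Chunk service times are independent. At server $j$ they are distributed as $X_j=\beta_j+\mathrm{Exp}(\alpha_j)$, and we put

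$$
M_j(\theta)=\mathbb E[e^{\theta X_j}]=\frac{\alpha_je^{\beta_j\theta}}{\alpha_j-\theta},\qquad \mu_j=\frac1{\mathbb E[X_j]}\le\alpha_j .
$$

Fix access probabilities $\pi_{ij}\in[0,1]$ with $\sum_j\pi_{ij}=k_i$ and $\pi_{ij}=0$ for $j\notin\mathcal S_i$. In statements about a fixed $\pi$, servers with no traffic are omitted, and we assume

$$
\rho_j=\frac1{\mu_j}\sum_i\lambda_i\pi_{ij}L_i<1 .
$$

Each request chooses its servers independently, by one of two rules. Under *whole-video access*, the rule of [1], it draws one set of $k_i$ servers that contains $j$ with probability $\pi_{ij}$, and uses that set for every segment. Under *striped access*, it uses the sets given by the next lemma.

**Lemma 1.** *There are random sets $\mathcal A^{(1)},\dots,\mathcal A^{(L_i)}$ of size $k_i$ with $\Pr(j\in\mathcal A^{(q)})=\pi_{ij}$, such that for all $j$ and $q$, server $j$ belongs to $\lfloor\pi_{ij}q\rfloor$ or $\lceil\pi_{ij}q\rceil$ of the first $q$ sets.*

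*Proof.* See Appendix A. ∎

Let $Q_{ij}$ be the random set of segments that a request for video $i$ fetches from server $j$. Under both rules, $\Pr(q\in Q_{ij})=\pi_{ij}$. Define

$$
(\tau_j,h_j)=\begin{cases}(\tau,\ \tau)&\text{whole-video access},\\ (\tau/p_j,\ \tau+\tau/p_j)&\text{striped access},\end{cases}\qquad K_j=\tau_j\mu_j,
$$

where $p_j=\max_i\pi_{ij}$. A stream needs at most about one chunk from server $j$ every $\tau_j$ seconds, so $K_j$ is the number of streams that the server can sustain.

All chunks of a request join their queues when the request arrives. If it arrives at time $a$, its chunks for segment $q$ get the *rank* $a+(q-1)\sigma$. A free server starts the waiting chunk of smallest rank, breaks ties by segment number, and never interrupts a chunk. We consider two values of $\sigma$:

- $\sigma=0$ is FIFO, as in [1].
- $\sigma=\tau$ is *deadline order*. It needs no feedback from the clients.

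Sections IV–VI concern a typical request in steady state.

## IV. Download and Play Times of the Chunks

### A. Download Times of the Chunks from each Server

For $v\ge0$, let $n_{ij}(v)=|\{q\in Q_{ij}:(q-1)\sigma\le v\}|$. Define

$$
\Phi_j(\theta,u)=\sum_i\lambda_i\int_0^u\mathbb E\big[M_j(\theta)^{n_{ij}(v)}-1\big]dv,\qquad
\psi_j(\theta)=\sum_i\lambda_i\,\mathbb E\big[M_j(\theta)^{|Q_{ij}|}-1\big].
$$

The function $\psi_j(\theta)/\theta$ is a power series with nonnegative coefficients. It is therefore convex on $[0,\alpha_j)$, where it increases from $\rho_j$ to infinity. Let $\gamma_j$ be the point at which it equals one.

The unfinished work $W_j$ at server $j$ does not depend on the service order and is that of an M/G/1 queue. By the Pollaczek–Khinchine formula [16], for $0<\theta<\gamma_j$,

$$
V_j(\theta):=\mathbb E[e^{\theta W_j}]=\frac{(1-\rho_j)\theta}{\theta-\psi_j(\theta)}\le\frac1{1-\theta/\gamma_j}. \tag{2}
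$$

The inequality holds because convexity gives $\psi_j(\theta)/\theta\le\rho_j+(1-\rho_j)\theta/\gamma_j$.

Fix a video $i$. A *grid* for server $j$ and segment $q$ consists of an integer $b\ge0$, points $(q-1)\sigma=u_0<\dots<u_b$, parameters $\theta_0,\dots,\theta_{b-1}\in(0,\alpha_j)$, and a parameter $\theta_b\in(0,\gamma_j)$. Put

$$
d_q=d_s+(q-1)(\tau-\sigma),\qquad \omega(\theta)=\mathbb E\big[\mathbf 1_{\{q\in Q_{ij}\}}M_j(\theta)^{|Q_{ij}\cap[1,q]|}\big],
$$

and

$$
G_l=\begin{cases}
\omega(\theta_l)M_j(\theta_l)\,e^{\Phi_j(\theta_l,u_{l+1})-\theta_l(u_l+d_q)},&l<b,\\[2pt]
\omega(\theta_b)V_j(\theta_b)\,e^{\Phi_j(\theta_b,u_b)-\theta_b(u_b+d_q)},&l=b.
\end{cases} \tag{3}
$$

When $q\in Q_{ij}$, let $D_{ij}^{(q)}$ be the time from the request until server $j$ delivers its chunk of segment $q$.

**Lemma 2.** *For every grid there are random variables $Y_0,\dots,Y_b$ such that, on the event $\{q\in Q_{ij}\}$,*

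$$
D_{ij}^{(q)}-d_s-(q-1)\tau\le\max_lY_l,
$$

*and $\mathbb E[\mathbf 1_{\{q\in Q_{ij}\}}e^{\theta_lY_l}]\le G_l$ for every $l$.*

*Proof.* See Appendix B. ∎

### B. Play Time of Each Video Segment

Segment $q$ is available at time $D_i^{(q)}=\max_{j:\,q\in Q_{ij}}D_{ij}^{(q)}$. The play times satisfy $T_i^{(1)}=\max(d_s,D_i^{(1)})$ and $T_i^{(q)}=\max(T_i^{(q-1)}+\tau,D_i^{(q)})$. Unrolling this recursion, as in [1], gives the stall duration

$$
\Gamma^{(i)}=T_i^{(L_i)}-d_s-(L_i-1)\tau=\max_q\big(D_i^{(q)}-d_s-(q-1)\tau\big)^+. \tag{4}
$$

## V. Mean Stall Duration

Choose a grid for every pair $(j,q)$. In the sums below, $G_l$ and $\theta_l$ belong to the grid of that pair.

**Theorem 1.** *For either access rule, either service order, any grids and any $\xi\ge0$,*

$$
\mathbb E[\Gamma^{(i)}]\le\xi+\sum_{j,q,l}\frac{G_l\,e^{-\theta_l\xi}}{e\,\theta_l}.
$$

*Proof.* By (4) and Lemma 2, $\Gamma^{(i)}\le\xi+\sum_{j,q,l}\mathbf 1_{\{q\in Q_{ij}\}}(Y_l-\xi)^+$. This way of bounding a maximum is due to Lai and Robbins [17]. Apply $w^+\le e^{\theta w}/(e\theta)$ to each term and take expectations. ∎

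We first compare Theorem 1 with (1). Let $B_j(t)=1+\psi_j(t)/\sum_i\lambda_i\pi_{ij}$, which exceeds one. In our notation, (1) is stated for $0<t<\min_j\gamma_j$, with

$$
H_{ij}=B_j(t)V_j(t)\sum_{q=1}^{L_i}M_j(t)^qe^{-t(d_s+(q-1)\tau)}.
$$

**Corollary 1.** *Assume FIFO and whole-video access. For $0<t<\min_j\gamma_j$, let $G=\sum_j\pi_{ij}H_{ij}/B_j(t)$. Then*

$$
\mathbb E[\Gamma^{(i)}]\le\begin{cases}G/(et),&G\le e,\\ (\ln G)/t,&G\ge e.\end{cases}
$$

*This is strictly smaller than the right side of (1). As $d_s\to\infty$ it is $O(e^{-td_s})$, while (1) tends to $(\ln k_i)/t$.*

*Proof.* Take $b=0$ and $\theta_0=t$ in every grid, so that $\sum_{j,q}G_0=G$. Take $\xi=(\ln G-1)^+/t$. In both cases the resulting bound is less than $\ln(1+G)/t$; for $G\le e$ this follows from $\ln(1+G)\ge(G/e)\ln(1+e)$. Finally, $1+G\le\sum_j\pi_{ij}(1+H_{ij})$, and each $H_{ij}$ is proportional to $e^{-td_s}$. ∎

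We now turn to deadline order. For $0<\rho<1$, let $\rho^*>1$ solve $\rho^*e^{-\rho^*}=\rho e^{-\rho}$, so that $\rho^*$ decreases as $\rho$ increases. Put $y=\rho^*-\rho$. Then

$$
\rho^*=\rho e^y,\qquad y=\rho(e^y-1). \tag{5}
$$

Define

$$
z(\rho)=\frac{y^2}{y-1+e^{-y}}-1 .
$$

From $e^{-y}\le1-y+y^2/2$ we get $z(\rho)\ge1$. From $\tanh(y/2)\le y/2$ we get $z(\rho)\le1+y$ and $\rho+\rho^*=y\coth(y/2)\ge2$. In particular, $\rho^*-1\ge1-\rho$.

Call a pair $(z,\eta)$ *admissible* for $\rho$ if

$$
(z,\eta)=(z(\rho),\ \rho^*-1),\qquad\text{or}\qquad 0<z\le1\ \text{ and }\ \eta=z(1-\rho).
$$

The first choice gives the better exponent. The second allows a shorter start-up delay.

**Lemma 3.** *Let $\sigma=\tau$, let $(z,\eta)$ be admissible for $\rho_j$, and put $\kappa=zK_j$. Suppose $d\ge h_j+\kappa/\alpha_j$. Then for every $u\ge0$, the parameter $\theta=\kappa/(u+d)$ lies in $(0,\alpha_j)$ and satisfies*

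$$
\ln M_j(\theta)\le\frac{z\tau_j}{u+h_j},\qquad \Phi_j(\theta,u)\le\kappa-\eta K_j .
$$

*Proof.* See Appendix C. ∎

The rates $\lambda_i$ and the lengths $L_i$ enter Lemma 3 only through the load. Applying it on a geometric grid gives a closed form.

**Theorem 2.** *Assume deadline order and either access rule. For each server $j$, let $(z_j,\eta_j)$ be admissible for $\rho_j$, and suppose that $\kappa_j=z_jK_j\ge1$ and*

$$
d_s\ge h_j+\kappa_j/\alpha_j . \tag{6}
$$

*Then*

$$
\mathbb E[\Gamma^{(i)}]\le3L_i\sum_j\pi_{ij}\,e^{2z_j}\,T_{ij}\,e^{-\eta_jK_j}, \tag{7}
$$

*where*

$$
T_{ij}=\max\Big\{d_s+L_i\tau,\ \frac{2(\kappa_j+1)}{\gamma_j}\Big\}\le\max\Big\{d_s+L_i\tau,\ \frac{12z_j\tau_jL_{\max}}{1-\rho_j}\Big\}.
$$

*Proof.* See Appendix D. ∎

Note that $\kappa_j/\alpha_j\le z_j\tau_j$. Under whole-video access, a start-up delay of $2+\rho_j^*-\rho_j$ segments therefore meets (6) with $\eta_j=\rho_j^*-1$.

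## VI. Stall Duration Tail Probability

**Theorem 3.** *For either access rule, either service order, any grids and any $x\ge0$,*

$$
\Pr(\Gamma^{(i)}>x)\le\sum_{j,q,l}G_l\,e^{-\theta_lx}. \tag{8}
$$

*Under the assumptions of Theorem 2,*

$$
\Pr(\Gamma^{(i)}>x)\le L_i\sum_j\pi_{ij}\,e^{2z_j+1}\Big(1+(\kappa_j+1)\ln\frac{T_{ij}}{d_s}\Big)e^{-\eta_jK_j-\kappa_jx/T_{ij}}. \tag{9}
$$

*Proof.* Inequality (8) follows from (4), Lemma 2, the union bound and Markov's inequality. For (9), see Appendix D. ∎

In the setting of Corollary 1, (8) gives $Ge^{-tx}$. This is smaller than the bound $e^{-tx}\sum_j\pi_{ij}(1+H_{ij})$ that the argument of [1] yields. The printed Theorem 2 of [1] has a further factor $e^{-t(d_s+(L_i-1)\tau)}$ in front of $H_{ij}$. That factor is already contained in $H_{ij}$, so we compare with the corrected form.

## VII. Optimality of the Proposed Policy

In the *$N$th system*, all request rates are multiplied by the integer $N$ and all service times are divided by $N$. The loads, the videos and $d_s$ do not change, and server $j$ sustains $NK_j$ streams. All parameters below refer to $N=1$.

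For any policy, let $\bar\Gamma_N$ be the lower limit, as $H\to\infty$, of the expected total stall of the requests arriving in $(0,H]$, divided by $N\bar\lambda H$. Define $\bar P_N(x)$ in the same way from the number of requests whose stall exceeds $x$. For the policies of Section III, these are the request-weighted averages of the two QoE measures, which are the objectives in [1].

The *mean exponent* is the limit of $-N^{-1}\ln\bar\Gamma_N$, and the *tail exponent* is the limit of $-N^{-1}\ln\bar P_N(x)$. Where a limit may not exist, our upper bounds apply to the upper limit.

### A. The Best Service Order

With $\Phi_j$ computed for $\sigma=\tau$, define

$$
J_j(d)=\inf_{u>0}\ \sup_{0\le\theta<\alpha_j}\big[\theta(u+d)-\Phi_j(\theta,u)\big].
$$

**Theorem 4.** *Fix $\pi$, either access rule, and $x\ge0$.*

*(a) Deadline order has mean exponent $\min_jJ_j(d_s)$ and tail exponent $\min_jJ_j(d_s+x)$.*

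*(b) No service order has a larger mean or tail exponent, even if it preempts, idles or knows the future.*

*(c) FIFO has mean exponent $d_s\min_j\gamma_j$ and tail exponent $(d_s+x)\min_j\gamma_j$.*

*Proof.* See Appendix E. ∎

Lemma 3 shows that, for every mix of video lengths,

$$
J_j(d)\ge K_j(\rho_j^*-1)\qquad\text{whenever}\qquad d\ge h_j+z(\rho_j)K_j/\alpha_j. \tag{10}
$$

Some condition on $d$ is necessary, since letting $u\downarrow0$ gives $J_j(d)\le\alpha_jd$. The next corollary shows that the constant $\rho_j^*-1$ cannot be increased.

**Corollary 2.** *Assume whole-video access and $L_i=L$ for all $i$. Then, for $d>0$,*

$$
\gamma_jd\le K_j(\rho_j^*-\rho_j)\frac d{L\tau},\qquad J_j(d)\le K_j\Big[\rho_j^*-1+(\rho_j^*-\rho_j)\frac d{L\tau}\Big].
$$

*Proof.* See Appendix F. ∎

Suppose the start-up condition in (10) holds, and let the videos grow longer at fixed loads. The FIFO exponent then tends to zero, while that of deadline order tends to $\min_jK_j(\rho_j^*-1)$.

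### B. A Converse for All Causal Policies

A *causal policy* may use the entire past to choose the servers for each segment and the order of service. It may request redundant chunks, interrupt or cancel transfers, and idle. As in Section III, a server works on one transfer at a time, and chunks are sent separately for each request after that request arrives.

**Theorem 5.** *Assume $L_i=L$ for all $i$. Let $U$ be a set of servers and $k_U\ge1$ an integer such that $k_i-|\mathcal S_i\setminus U|\ge k_U$ for all $i$. Put*

$$
\mu_U=\sum_{j\in U}\mu_j,\qquad K=\frac{\tau\mu_U}{k_U},\qquad\rho=\frac{\bar\lambda Lk_U}{\mu_U},
$$

*and suppose $\rho<1$. Then every sequence of causal policies has mean exponent at most*

$$
K\Big[\rho^*-1+(\rho^*-\rho)\frac{d_s}{L\tau}\Big]. \tag{11}
$$

*The tail exponent obeys the same bound with $d_s+x$ in place of $d_s$.*

*Proof.* See Appendix F. ∎

**Corollary 3.** *Suppose every video has $L$ segments and uses an $(m,k)$ code. Let $\nu$ be the least number with $\sum_j\min(1,\nu\mu_j)=k$. Put*

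$$
\pi_{ij}=\min(1,\nu\mu_j),\qquad K=\tau/\nu,\qquad\rho=\bar\lambda L\nu .
$$

*Assume $\rho<1$, and that $d_s\ge h_j+z(\rho_j)K_j/\alpha_j$ for all $j$ under striped access. Then deadline order with striped access has mean exponent at least $K(\rho^*-1)$, and no sequence of causal policies exceeds (11). In particular, as $L\to\infty$ at fixed $\rho$, the best mean exponent tends to $K(\rho^*-1)$.*

*Proof.* Let $U=\{j:\nu\mu_j\le1\}$, which is nonempty because $\nu$ is least. Servers in $U$ have $K_j=K$ and $\rho_j=\rho$. The others have $K_j>K$ and $\rho_j<\rho$. The lower bound now follows from Theorem 4(a) and (10). For the upper bound, apply Theorem 5 with $k_U=k-(m-|U|)=\nu\mu_U$. ∎

Theorem 5 is also informative when $n<m$. Take identical servers, a common length and $(n,k)$ code, and a placement for which $\pi_{ij}=k/n$ on $\mathcal S_i$ equalizes the loads. Let $U$ be the set of all servers. Under the start-up condition in (10), deadline order with striping then attains at least the fraction $n/m$ of the best exponent in the limit of long videos.

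## VIII. Numerical Results

We evaluate the formulas for $m=12$ identical servers with $\beta=10$ ms and $\alpha=20\ \mathrm s^{-1}$. The code is $(10,4)$, the videos have $L=150$ segments of $\tau=4$ s, and $\pi_{ij}=0.4$ on $\mathcal S_i$. Every server has load $0.7$, so $\rho^*\approx1.3755$ and $z(\rho)\approx1.4745$.

Whole-video access gives $K_j\approx66.7$ and $0.074<\gamma_j<0.0751$. Striped access gives $K_j\approx166.7$ and $\gamma_j>0.18$. For FIFO with whole-video access, there is also the lower bound

$$
\mathbb E[\Gamma^{(i)}]\ge\mathbb E[(W_j-d_s)^+]\ge\mathbb E[W_j]-\rho_jd_s,\qquad\mathbb E[W_j]\ge10.5\text{ s}.
$$

| Order and access | $d_s$ | Quantity | Value |
|---|---|---|---|
| FIFO, whole-video | any | bound (1), best $t$ | above 18.4 s |
| FIFO, whole-video | 120 s | Corollary 1, $t=0.06$ | below 0.38 s |
| FIFO, whole-video | 10 s | true mean stall | at least 3.5 s |
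| Deadline, whole-video | 10 s | bound (7) | below 1.3 ms |
| Deadline, striped | 27 s | bound (7) | below $10^{-19}$ s |

The third and fourth rows differ only in the service order. No refinement of the FIFO analysis could therefore reach the bound in the fourth row.

## IX. Conclusions

We sharpened the mean stall bound of [1] and extended it to servers that work in deadline order. With a sufficient start-up delay, stalls are then exponentially small in the number of streams a server can sustain, with an exponent that holds for all video lengths. Deadline order has the best exponent for the given random access. With striping, it is also asymptotically best among all causal policies for long videos of equal length stored on all servers under a common code. We have not determined the best exponent of adaptive policies for a general placement, and we make no claim that the prefactors in (7) and (9) are tight.

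## Appendix A: Proof of Lemma 1

We use the flow argument behind proportionate-fair schedules [18]. Consider the polytope of arrays $x_{jq}\in[0,1]$ that satisfy

$$
\sum_jx_{jq}=k_i,\qquad\lfloor\pi_{ij}q\rfloor\le\sum_{q'\le q}x_{jq'}\le\lceil\pi_{ij}q\rceil .
$$

These arrays are the feasible flows of a network. A source sends $k_i$ units to each node $q$, which sends $x_{jq}$ to node $(j,q)$. The arc from $(j,q)$ to $(j,q+1)$ carries the partial sum, and the nodes $(j,L_i+1)$ are merged into a sink.

All arc bounds are integers, so all vertices of the polytope are integral. The feasible point $x_{jq}=\pi_{ij}$ is a convex combination of vertices. Draw a vertex with these weights and set $\mathcal A^{(q)}=\{j:x_{jq}=1\}$. ∎

## Appendix B: Proof of Lemma 2

We omit the index $j$. Since arrivals are Poisson, a typical request can be represented by adding a request at time $0$ to the stationary input. Condition on its access sets, with $q\in Q_i$. Its chunk of segment $q$, called the tagged chunk, has rank $u_0$. Let $D$ be its completion time.

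Call a chunk *urgent* if it belongs to the added request and to a segment $q'\le q$, or if it belongs to another request and has rank at most $u_0$. Almost surely, every urgent chunk has priority over every non-urgent one. No urgent chunk arrives after time $u_0$.

Let $S$ be the total service time of the urgent chunks of the added request. Let $A(u)$ be that of the urgent chunks of other requests arriving in $(u_0-u,u_0]$. A request for video $f$ that arrives at $u_0-v$ has $n_f(v)$ urgent chunks. Hence $A(u)$ is compound Poisson and independent of $S$, with

$$
\mathbb E[e^{\theta A(u)}]=e^{\Phi(\theta,u)}. \tag{12}
$$

Put $s_l=u_0-u_l$, so that $0=s_0>\dots>s_b$. Let $R_l$ be the remaining service time of the chunk in service at $s_l$ if that chunk is non-urgent, and zero otherwise. Let $W$ be the unfinished work of other requests at $s_b$. Define

$$
Y_l=R_l+A(u_{l+1})+S-u_l-d_q\quad(l<b),\qquad Y_b=W+A(u_b)+S-u_b-d_q .
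$$

*The pathwise bound.* Let $[s,D)$ be the longest interval ending at $D$ throughout which some urgent chunk is present. The tagged chunk is present on $[0,D)$, so $s\le0$. Stability makes $s$ finite. During $[s,D)$ the server is busy and starts no non-urgent chunk. Apart from at most one non-urgent chunk already in service at $s$, it serves only urgent chunks that arrived at or after $s$.

Suppose $s_{l+1}<s\le s_l$. The non-urgent chunk, if there is one, ends by time $s_l+R_l$. Therefore $D\le s_l+R_l+A(u_{l+1})+S$.

Suppose instead that $s\le s_b$. On $[s_b,D)$ the server is busy with work counted in $W$, $A(u_b)$ or $S$. Therefore $D\le s_b+W+A(u_b)+S$.

Since $s_l-d_s-(q-1)\tau=-u_l-d_q$, the first claim follows.

*The moment bounds.* The variables $W$, $A(u_b)$ and $S$ are independent, and $W$ has the stationary law. So (2) and (12) give the claim for $l=b$.

For $l<b$, we use that the shifted exponential law satisfies

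$$
\Pr(X>a+w)\le\Pr(X>a)\Pr(X>w)\qquad(a,w\ge0).
$$

Let $\mathcal G$ be generated by all arrival times, requested videos, access sets and urgent service times. The time at which a given non-urgent chunk starts does not depend on its own service time. Conditioning first on all other variables, we obtain

$$
\Pr(\text{it is in service at }s_l,\ R_l>w\mid\mathcal G)\le\Pr(X>w)\Pr(\text{it is in service at }s_l\mid\mathcal G).
$$

At most one chunk is in service at $s_l$. Summing over the non-urgent chunks thus gives $\Pr(R_l>w\mid\mathcal G)\le\Pr(X>w)$, and so $\mathbb E[e^{\theta_lR_l}\mid\mathcal G]\le M(\theta_l)$. Both $S$ and $A(u_{l+1})$ are $\mathcal G$-measurable. Now apply (12) and average over the access sets of the added request. ∎

## Appendix C: Proof of Lemma 3

The assumption on $d$ gives $\theta<\alpha_j$. Using $-\ln(1-a)\le a/(1-a)$, we have

$$
\ln M_j(\theta)\le\frac{\theta/\mu_j}{1-\theta/\alpha_j}. \tag{13}
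$$

The right side equals $z\tau_j/(u+d-\kappa/\alpha_j)$, which is at most $\varphi:=z\tau_j/(u+h_j)$. This is the first claim.

At most $1+v/\tau$ segments satisfy $(q-1)\tau\le v$. By the definition of $(\tau_j,h_j)$ and by Lemma 1, both access rules give

$$
n_{ij}(v)\le\min\{|Q_{ij}|,\ (v+h_j)/\tau_j\}. \tag{14}
$$

Consequently $\Phi_j(\theta,u)\le\sum_i\lambda_i\mathbb E[I(|Q_{ij}|)]$, where

$$
I(\ell)=\int_0^{u+h_j}\big(e^{\varphi\min(\ell,\,v/\tau_j)}-1\big)dv=\frac{\tau_j}\varphi\int_0^z\big(e^{\min(\varphi\ell,\,a)}-1\big)da .
$$

We bound $I(\ell)/\ell$ uniformly in $\ell\ge1$. For $w>0$, let

$$
F(w)=(z+1)\frac{e^w-1}w-e^w,\qquad F^*=\sup_{w>0}F(w).
$$

Put $w=\varphi\ell$. If $w\le z$, then

$$
I(\ell)=\frac{\ell\tau_j}w\big[e^w-1-w+(z-w)(e^w-1)\big]=\ell\tau_jF(w).
$$

If $w>z$, then $I(\ell)=\ell\tau_j(e^z-1-z)/w\le\ell\tau_jF(z)$. Hence $I(\ell)\le\ell\tau_jF^*$ for all $\ell\ge0$. Since $\sum_i\lambda_i\mathbb E|Q_{ij}|=\rho_j\mu_j$, it follows that

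$$
\Phi_j(\theta,u)\le\rho_jK_jF^*.
$$

It remains to show that $\rho_jF^*=z-\eta$. Differentiation gives

$$
F'(w)=e^w\big[(z+1)c(w)-1\big],\qquad c(w)=\frac{w-1+e^{-w}}{w^2}=\int_0^1(1-a)e^{-wa}\,da .
$$

The function $c$ decreases strictly from $1/2$ to $0$.

If $z\le1$, then $F$ is decreasing, so $F^*=F(0+)=z$. Thus $\rho_jF^*=z-z(1-\rho_j)$.

If $z=z(\rho_j)$, then $(z+1)c(y)=1$ for $y=\rho_j^*-\rho_j$, so $F$ has its global maximum at $y$. By (5), $\rho_jF(y)=z+1-\rho_j^*$. ∎

## Appendix D: Proof of Theorem 2 and of (9)

Fix $q$ and a server $j$ with $\pi_{ij}>0$. We omit $j$ from $z,\eta,\kappa,K$ and $\gamma$. Define

$$
\Delta_l=\big(d_s+(q-1)\tau\big)(1+1/\kappa)^l,\qquad u_l=\Delta_l-d_s .
$$

Let $b\ge0$ be least with $\Delta_b\ge2\kappa/\gamma$, so that $\Delta_b\le T_{ij}$. Take $\theta_l=\kappa/\Delta_{l+1}$ for $l<b$, and $\theta_b=\kappa/\Delta_b\le\gamma/2$.

Each of these parameters has the form $\theta=\kappa/(u+d_s)$ with $u\ge(q-1)\tau$, so Lemma 3 applies. On the event $\{q\in Q_{ij}\}$, (14) gives

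$$
1\le|Q_{ij}\cap[1,q]|=n_{ij}((q-1)\tau)\le(u+h_j)/\tau_j .
$$

The first claim of Lemma 3 then yields $\omega(\theta)\le\pi_{ij}e^z$ and $M_j(\theta)\le e^z$. By (2), $V_j(\theta_b)\le2$. Moreover $d_q=d_s$, $\theta_b\Delta_b=\kappa$, and $\theta_l\Delta_l=\kappa^2/(\kappa+1)\ge\kappa-1$ for $l<b$. Substituting these facts and the second claim of Lemma 3 into (3), we get

$$
G_l\le\pi_{ij}\,e^{2z+1}e^{-\eta K}\qquad(0\le l\le b).
$$

Summing a geometric series and using $\kappa\ge1$ gives

$$
\sum_{l=0}^b\frac1{\theta_l}\le\frac{(\kappa+1)\Delta_b+\Delta_b}\kappa\le3T_{ij}.
$$

Theorem 1 with $\xi=0$ now proves (7).

Since $\ln(1+1/\kappa)\ge1/(\kappa+1)$, we have $b\le(\kappa+1)\ln(T_{ij}/d_s)$. Every $\theta_l$ is at least $\kappa/T_{ij}$. Hence (8) gives (9).

It remains to bound $T_{ij}$. Let $\epsilon=(1-\rho_j)/3$ and $\theta=\epsilon\mu_j/L_{\max}$, so that $\theta/\alpha_j\le\epsilon\le1/3$. By (13) and $e^w-1\le we^w$,

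$$
\frac{\psi_j(\theta)}\theta\le\frac{\rho_j\,e^{\epsilon/(1-\epsilon)}}{1-\epsilon}\le\rho_je^{2\epsilon/(1-\epsilon)}\le\rho_je^{1-\rho_j}\le1 .
$$

So $\gamma\ge\theta$, and $2(\kappa+1)/\gamma\le4\kappa/\theta=12z\tau_jL_{\max}/(1-\rho_j)$. ∎

## Appendix E: Proof of Theorem 4

We use two classical results.

- *Cramér's theorem* [19]. Let $Z_1,Z_2,\dots$ be i.i.d., nonnegative and unbounded, with log moment generating function $C$ finite near zero. For $a>\mathbb E[Z_1]$, the quantity $-N^{-1}\ln\Pr(Z_1+\dots+Z_N>Na)$ tends to $\sup_{\theta\ge0}[\theta a-C(\theta)]$. This limit is finite and continuous in $a$.
- *The Cramér–Lundberg estimate* [16]. For the M/G/1 workload of Section IV, $w^{-1}\ln\Pr(W_j>w)\to-\gamma_j$ as $w\to\infty$.

In the $N$th system we use the parameter $N\theta$ in place of $\theta$. This leaves $M_j$, $V_j$ and $\omega$ unchanged and multiplies $\Phi_j$ by $N$.

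*Achievability in (a).* Put $d=d_s+x$ and $f(\theta,u)=\theta(u+d)-\Phi_j(\theta,u)$. For $u>0$, the function $f(\cdot,u)$ is concave. Its derivative at zero is at least $d+(1-\rho_j)u>0$, and it tends to $-\infty$ at $\alpha_j$. It therefore has a maximizer $\theta(u)\in(0,\alpha_j)$, and $f(\theta(u),u)\ge J_j(d)$.

For $u\ge L_{\max}\tau$, the derivative $\partial_\theta f(\gamma_j,u)$ is affine in $u$ with slope $1-\psi_j'(\gamma_j)<0$. Hence $\theta(u)<\gamma_j$ for all large $u$.

For each $q$, take a grid of mesh at most $\epsilon$ whose last point is this large. Set $\theta_l=\theta(u_{l+1})$ for $l<b$ and $\theta_b=\theta(u_b)$. The sum (8) then has a fixed number of terms, each $O(e^{-N(J_j(d)-\alpha_j\epsilon)})$. Letting $\epsilon\downarrow0$ shows that the lower limit of $-N^{-1}\ln\bar P_N(x)$ is at least $\min_jJ_j(d)$. The same construction with $x=0$, used in Theorem 1 with $\xi=0$, handles the mean.

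*Part (b), which also completes (a).* Fix a server $j$, a length $u>0$ and a window $(s,s+u]$. Consider the chunks at server $j$ whose request arrives at a time $a$ in the window and whose segment $q$ satisfies $a+(q-1)\tau\le s+u$. Let $A$ be their total service time. It is the average of $N$ i.i.d. variables with log moment generating function $\Phi_j(\cdot,u)$ and mean at most $\rho_ju$.

In any service order, the last of these chunks finishes no earlier than $s+A$. If $A>u+d_s+x$, then by (4) some request in the window has stall greater than $x$. Dividing time into such windows gives

$$
\bar P_N(x)\ge\frac{\Pr(A>u+d_s+x)}{N\bar\lambda u}. \tag{15}
$$

By Cramér's theorem, the tail exponent is at most $\sup_\theta[\theta(u+d_s+x)-\Phi_j(\theta,u)]$. For the mean, use $\bar\Gamma_N\ge x\bar P_N(x)$ and let $x\downarrow0$. In both cases, minimize over $u$ and $j$.

*Part (c).* Take $b=0$ in Theorems 1 and 3 and let $\theta_0\uparrow\gamma_j$. Since $d_q\ge d_s$, the exponents are at least the stated values.

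Conversely, a request whose first segment uses server $j$ waits there for the whole workload, which is distributed as $W_j/N$. Such requests form a fixed positive fraction of all requests. The Cramér–Lundberg estimate bounds the tail exponent by $\gamma_j(d_s+x)$. The mean follows from $\bar\Gamma_N\ge x\bar P_N(x)$ as before. ∎

## Appendix F: Proofs of Corollary 2 and Theorem 5

Both proofs rest on one calculation.

**Lemma 4.** *For $K,d>0$ and $0<\rho<1$, let*

$$
g(\varphi,u)=\frac K\tau\,\varphi\,(u+d)-\frac{\rho K}{L\tau}\int_0^u\big(e^{\varphi\min(L,\,v/\tau)}-1\big)dv .
$$

*There is a $u>0$ for which $\sup_{\varphi\ge0}g(\varphi,u)=K[\rho^*-1+(\rho^*-\rho)d/(L\tau)]$.*

*Proof.* Put $T=L\tau$ and $y=\rho^*-\rho$. For $u\ge T$, (5) gives

$$
\frac{g(y/L,u)}K=\frac{y(u+d)}T-\rho\Big(\frac{e^y-1}y-1\Big)-\frac{u-T}T\,\rho(e^y-1)=\rho^*-1+\frac{yd}T .
$$

Since $g$ is concave in $\varphi$, it suffices to find $u\ge T$ at which

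$$
\partial_\varphi g(y/L,u)=\frac K\tau\Big[u+d-\rho\int_0^u\min(1,v/T)\,e^{y\min(1,v/T)}\,dv\Big]
$$

vanishes. At $u=T$ the bracket is at least $T+d-\rho T(e^y-1)/y=d>0$. For $u>T$ it is affine with slope $1-\rho^*<0$, so it has a zero. ∎

*Proof of Corollary 2.* Requests reach server $j$ at rate $\rho_j\mu_j/L=\rho_jK_j/(L\tau)$, and Jensen's inequality gives $M_j(\theta)\ge e^{\theta/\mu_j}$. Thus

$$
\gamma_j=\psi_j(\gamma_j)\ge\frac{\rho_j\mu_j}L\big(e^{\gamma_jL/\mu_j}-1\big).
$$

Because $(e^w-1)/w$ is increasing, (5) forces $\gamma_jL/\mu_j\le\rho_j^*-\rho_j$. This is the first claim.

A request that uses server $j$ has $n_{ij}(v)\ge\min(L,v/\tau)$. Hence $\theta(u+d)-\Phi_j(\theta,u)\le g(\theta/\mu_j,u)$, with $K=K_j$ and $\rho=\rho_j$. Lemma 4 gives the second claim. ∎

*Proof of Theorem 5.* Fix $x\ge0$ and $\epsilon>0$. Put $d=d_s+x+\epsilon$, and take $u$ from Lemma 4. Consider a window $(s,s+u]$ in the $N$th system. We compare the chunks that its requests need with the chunks that the servers in $U$ can supply.

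Let $Z$ be the sum of $\min(L,(s+u-a)/\tau)$ over the arrival times $a$ in the window. Suppose that none of these requests has stall greater than $x$. By (4), at least $Z$ of their segments are then downloaded by time $s+u+d_s+x$. Each segment needs at least $k_U$ chunks from $U$. So the servers in $U$ complete at least $k_UZ$ transfers by that time, all begun after $s$.

To bound the supply, represent the exponential parts of the service times at server $j$ by a Poisson clock of rate $N\alpha_j$. The clock runs only while the server works on a transfer whose shift $\beta_j/N$ is complete, and each tick finishes that transfer. By causality and memorylessness, the gaps between ticks after time $s$, measured in running time from $s$, are independent exponentials. They are independent across servers and of the later arrivals.

Completing $c$ transfers begun after $s$ takes at least $c\beta_j/N$ plus the first $c$ gaps. The number of such transfers completed by time $s+u+d_s+x$ is thus at most a renewal count $C_j$, over a period $u+d_s+x$, with increments distributed as $X_j/N$. These counts are independent of $Z$, and their laws depend on neither $s$ nor the policy. By the law of large numbers,

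$$
\Pr\Big(\sum_{j\in U}C_j\le N\mu_U(u+d)\Big)\to1 .
$$

If this event occurs and $Z>N\mu_U(u+d)/k_U=NK(u+d)/\tau$, then some request in the window has stall greater than $x$.

Since $\bar\lambda=\rho K/(L\tau)$, the variable $Z$ is a sum of $N$ i.i.d. compound Poisson variables, each with log moment generating function

$$
\frac{\rho K}{L\tau}\int_0^u\big(e^{\varphi\min(L,\,v/\tau)}-1\big)dv
$$

and mean at most $\rho Ku/\tau$. Cramér's theorem and the window argument of (15) bound the tail exponent by $\sup_{\varphi\ge0}g(\varphi,u)$. Apply Lemma 4 and let $\epsilon\downarrow0$. The bound on the mean exponent follows from $\bar\Gamma_N\ge x\bar P_N(x)$ on letting $x\downarrow0$. ∎
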